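\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mis}{\mathrm{mis}}
\DeclareMathOperator{\Tr}{Tr}

\title{On a Short Proof of the High-Dimensional Risk Formula\\
for Model Averaging Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-norm least-squares estimators fitted on different subsets of features and
samples can be combined by a weighted average. Ando and Komaki determined the
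high-dimensional limit of the risk of this average by approximating a product
of two dependent resolvents. We give a short proof that avoids such an
approximation. Multiplying the normal equations of one model by the error of
another yields a single linear equation for the expected inner product of the
two errors. This equation covers bias and variance, underparametrized and
overparametrized models, and correctly specified and misspecified models at
once. The proof needs $4+\omega$ moments in place of $12+\omega$, and it gives
almost sure convergence in the misspecified case as well.
\end{abstract}

\section{Introduction}

When the number of features is comparable to the number of samples, the risk of
a least-squares fit has an explicit limit that displays double descent
\citep{hastie}. An average of several fits is harder to analyze, because fits
that share data have dependent errors. Consider the linear model
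\[
 y_t=x_t^\top\beta+\epsilon_t,\qquad t=1,\dots,n,
\]
where $x_t^\top$ is the $t$-th row of a random matrix $X\in\R^{n\times p}$. The
$\epsilon_t$ are i.i.d.\ with mean $0$ and variance $\sigma^2>0$, and are
independent of $X$. Fix a number $m$ of candidate models. Model $i$ uses a set
$S_i$ of features and a set $T_i$ of samples, and $A_i$ denotes the
corresponding $|T_i|\times|S_i|$ submatrix of $X$. Its min-norm least-squares
estimator $\hat\beta_i\in\R^p$ equals $A_i^+y_{T_i}$ on $S_i$ and zero
elsewhere, where $A_i^+$ is the Moore--Penrose inverse. The model averaging
estimator and its out-of-sample risk for isotropic features are
\[
 \hat\beta_w=\sum_{i=1}^m w_{n,i}\hat\beta_i,\qquad
 R_X(\hat\beta_w)=\E\big[\|\hat\beta_w-\beta\|^2\mid X\big].
\]
The main theorem of \citet[Theorem 2.1]{ando} identifies the almost sure limit
of this risk. Our purpose is to prove that theorem, together with its extension
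to misspecified models, by a simpler argument.

\subsection{Contribution}

The limiting formulas below are due to \citet{ando}. This paper adds the
following.

{\bf One scalar equation for all cases.} The original proof splits the risk
into diagonal and off-diagonal bias and variance terms. Its key lemma is a
deterministic equivalent for a product of two resolvents, proved by bounding
nine remainders and applying the theorem of \citet{rubio}. The diagonal terms
rely on \citet{hastie}, and misspecification requires a further decomposition
into seven terms. We replace all of this by one identity, (\ref{eq:key}) below,
and its expectation. The only limit that must be computed beforehand is that of
a leverage score of a single model, which we derive directly. The only result
quoted from random matrix theory is a lower bound on the smallest singular
value. As in the original proof, it serves to remove an auxiliary ridge
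penalty.

{\bf Weaker assumptions and a stronger conclusion.} The same argument lowers
the moment condition from $12+\omega$ to $4+\omega$, permits disjoint models,
and proves almost sure convergence under misspecification.

\subsection{Framework of high-dimensional asymptotics}

All of $p$, $X$, $\beta$, $S_i$ and $T_i$ depend on $n$. The subsets are
deterministic except in Section~\ref{sec:ens}.

\begin{assumption}[High-Dimensional Asymptotics]\label{as:1}
As $n\to\infty$:
\begin{enumerate}
\item The entries of $X$ are i.i.d.\ with mean $0$ and variance $1$, and
$\sup_n\E|X_{11}|^{4+\omega}<\infty$ for some $\omega>0$.
\item $p/n\to\gamma\in(0,\infty)$.
\item $|S_i\cap S_j|/n\to\gamma_{ij}$ and $|T_i\cap T_j|/n\to\eta_{ij}$ for all
$i,j$. The numbers $\gamma_i=\gamma_{ii}$ and $\eta_i=\eta_{ii}$ are positive,
and $\gamma_i\ne\eta_i$.
\item $\sum_i w_{n,i}=1$ and $w_n\to w\in\R^m$.
\end{enumerate}
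\end{assumption}

\begin{assumption}[Deterministic Coefficients]\label{as:2}
The vector $\beta$ is nonrandom, and its norm is a constant $r>0$.
\end{assumption}

The threshold $\gamma_i=\eta_i$ is also excluded from the formulas of
\citet{ando}. Nothing is assumed about the joint law of the matrices for
different $n$. We state the results in terms of
\[
 \mu_i=\max(\eta_i,\gamma_i),\qquad a_i=\frac{\eta_i}{\mu_i},\qquad
 \rho_{ij}=\frac{\eta_{ij}\gamma_{ij}}{\mu_i\mu_j}.
\]
Since $\eta_{ij}\le\min(\eta_i,\eta_j)$ and
$\gamma_{ij}\le\min(\gamma_i,\gamma_j)$, we have
$\rho_{ij}^2\le\rho_{ii}\rho_{jj}<1$. Two models $i\ne j$ are called
\emph{duplicates} if $\eta_{ij}=\eta_i=\eta_j$ and
$\gamma_{ij}=\gamma_i=\gamma_j$. This is exactly the case of equality
$\rho_{ij}^2=\rho_{ii}\rho_{jj}$.

\subsection{Related works}

{\bf Risk of averaged linear estimators.} \citet{lejeune} treated randomly
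chosen underparametrized models with Gaussian features. \citet{patil} and
\citet{wu} studied overparametrized ensembles that resample observations, and
\citet{patillejeune} studied feature sketches through free probability. For
feature subsets that use all samples, \citet{ruben} computed the risk by the
replica method. The factor $1/(1-\rho_{ij})$, written in one form for all
regimes, already appears in their result. More recently, \citet{chen} considered
nested models that use all samples. Under $4+\omega$ moments they obtained the
limits of the variance and of the expected bias, and for Gaussian features the
almost sure limit of the risk. \citet{ma} analyzed the stability of ensembles
that subsample both axes in a Gaussian model. For arbitrary overlaps in both
features and samples with non-Gaussian entries, the only earlier proof we know
is that of \citet{ando}.

{\bf Leave-one-out methods.} Our tools are standard. The deletion formula
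(\ref{eq:loo}) is the one behind cross-validation \citep{allen}, and
\citet{elkaroui} used leave-one-out arguments to derive scalar equations for the
risk of a single estimator. Lemma~\ref{lem:lev} is the usual derivation of the
Marchenko--Pastur equation \citep[Chapter 3]{bai}, applied to a partial trace.
Inner products between the errors of two subsampled estimators are central in
\citet{bellec} and \citet{koriyama}, and our Step 2 can be viewed as a
leave-one-out counterpart of the Gaussian integration by parts used in that line
of work. The passage through ridge regression follows \citet{hastie} and
\citet{ando}. Those two papers also treat omitted features as noise. We use this
observation in reverse and treat the noise as an omitted feature.

\subsection{Outline}

Section 2 states the results and Section 3 concludes. The two theorems are
proved in Appendix~\ref{app:main}, using the standard facts in
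Appendix~\ref{app:known} and one lemma in Appendix~\ref{app:aux}.
Appendix~\ref{app:mean} concerns expectations over $X$ and is not needed for the
theorems. Simulations of the formulas can be found in \citet{ando}.

\section{Main results}

\subsection{Out-of-sample risk: correctly specified case}

\begin{theorem}\label{thm:1}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let every $S_i$ contain the
support of $\beta$. Then $R_X(\hat\beta_w)\to w^\top Hw$ almost surely, where
$H$ has entries
\begin{equation}\label{eq:H}
 h_{ij}=\frac{(\mu_i-\eta_i)(\mu_j-\eta_j)\,r^2+\eta_{ij}\gamma_{ij}\,\sigma^2}
 {\mu_i\mu_j-\eta_{ij}\gamma_{ij}},\qquad 1\le i,j\le m.
\end{equation}
The matrix $H$ is positive semidefinite. It is positive definite if and only if
there are no duplicates.
\end{theorem}

This is Theorem 2.1 of \citet{ando}, with the condition for definiteness made
explicit. Indeed, $h_{ii}$ equals $\sigma^2\gamma_i/(\eta_i-\gamma_i)$ if
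$\gamma_i<\eta_i$, and $(1-\eta_i/\gamma_i)r^2+\sigma^2\eta_i/(\gamma_i-\eta_i)$
if $\gamma_i>\eta_i$. Their four off-diagonal cases are the four possible values
of $(\mu_i,\mu_j)$. When $H$ is definite, the weights that minimize the limit are
$H^{-1}\one/(\one^\top H^{-1}\one)$.

\subsection{Out-of-sample risk: misspecified case}

For general $\beta$, put $\kappa_i=\|\beta_{S_i}\|^2/r^2$ and
$\kappa_{ij}=\|\beta_{S_i\cap S_j}\|^2/r^2$. These numbers may vary with $n$.

\begin{theorem}\label{thm:2}
Under Assumptions \ref{as:1} and \ref{as:2},
$R_X(\hat\beta_w)-w^\top H_\mis w\to0$ almost surely, where $H_\mis$ has entries
\begin{equation}\label{eq:Hmis}
 h_{\mis,ij}=\frac{B_{ij}+\sigma^2\rho_{ij}}{1-\rho_{ij}},\qquad
 B_{ij}=r^2\,(1-a_i\kappa_i-a_j\kappa_j+a_ia_j\kappa_{ij}).
\end{equation}
The matrix $H_\mis$ is positive semidefinite, and positive definite if there are
no duplicates.
\end{theorem}

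To recover the case-by-case matrix in Theorem 2.3 of \citet{ando}, substitute
\[
 B_{ij}/r^2=(1-\kappa_i-\kappa_j+\kappa_{ij})+(1-a_i)(\kappa_i-\kappa_{ij})
 +(1-a_j)(\kappa_j-\kappa_{ij})+(1-a_i)(1-a_j)\kappa_{ij}.
\]
(Their third off-diagonal case has misprinted indices and should mirror the
second.) That theorem is phrased for the expectation of $R_X$ over $X$. Moment
conditions alone do not make this expectation finite, so some qualification is
necessary.

\begin{proposition}\label{prop:mean}
Let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(a)] There are events $\Omega_n$, whose complements have exponentially
small probability, such that
$\E[R_X(\hat\beta_w)\one_{\Omega_n}]-w^\top H_\mis w\to0$.
\item[(b)] If $X_{11}$ has a density bounded uniformly in $n$, then
$\E[R_X(\hat\beta_w)]-w^\top H_\mis w\to0$.
\item[(c)] There is a compactly supported law for $X_{11}$ under which, with
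$m=1$, $\E[R_X(\hat\beta_w)]=\infty$ whenever $S_1$ and $T_1$ are nonempty.
\end{enumerate}
\end{proposition}

\subsection{Out-of-sample risk: linear ensemble case}\label{sec:ens}

Averaging over the subsets gives the formula in Theorem 2.6 of \citet{ando}.

\begin{corollary}\label{cor:ens}
Let items 1 and 2 of Assumption \ref{as:1} and Assumption \ref{as:2} hold, and
let $w_{n,i}=1/m$. Draw all $S_i$ and $T_i$ independently of each other and of
the data, uniformly among subsets of prescribed sizes. Suppose that
$|S_i|/p\to\alpha>0$, $|T_i|/n\to\eta>0$ and $\gamma\alpha\ne\eta$, and put
$\mu=\max(\eta,\gamma\alpha)$. Then
$\E[R_X(\hat\beta_w)\one_{\Omega_n}]\to\frac1mD+\frac{m-1}mN$, where
\[
 D=\frac{(\mu^2-2\mu\eta\alpha+\eta^2\alpha)r^2+\eta\gamma\alpha\sigma^2}
 {\mu^2-\eta\gamma\alpha},\qquad
 N=\frac{(\mu-\eta\alpha)^2r^2+\eta^2\gamma\alpha^2\sigma^2}
 {\mu^2-\eta^2\gamma\alpha^2}.
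\]
The indicator can be dropped under the condition of
Proposition~\ref{prop:mean}(b).
\end{corollary}

\section{Conclusion}

The risk formula for model averaging expresses one relation. Count the noise as
an omitted feature, and let $d_i$ be the error of model $i$ with a vanishing
ridge penalty. Then, in the limit,
\[
 \E[d_i^\top d_j]=(\E d_i)^\top(\E d_j)+\rho_{ij}\,\E[d_i^\top d_j].
\]
In $\rho_{ij}$, the factor $\eta_{ij}$ counts the shared samples, and
$\gamma_{ij}/\mu_j$ is the part of the leverage of each such sample that is
carried by the shared features. The different regimes appear only when the
penalty is removed, as the larger root of $(\mu-\eta_i)(\mu-\gamma_i)=0$. Like
the original theorem, our results are limited to isotropic features and a fixed
number of models.

\appendix
\section{Appendix}

Put $q=2+\omega/2$. For a random scalar or vector $Z$, we write $Z=O_s(\delta_n)$
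if $\|Z\|_{L^s}=(\E\|Z\|^s)^{1/s}\le C\delta_n$, and $Z=o_2(1)$ if
$\|Z\|_{L^2}\to0$. All estimates are uniform in the sample index $t$. Constants
may depend on the penalty $\lambda$, except in Step 4.

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}}\label{app:main}

\subsubsection{Proof sketch}

We absorb the noise into the design and add a ridge penalty. Step 1 records how
a fit changes when one sample is deleted. Step 2 inserts this into the normal
equations and obtains a linear equation for the expected inner product of two
errors. Step 3 shows that the inner product concentrates, and Step 4 removes the
penalty.

\subsubsection{Detailed proof}

\paragraph{Setup.}
The estimator is linear in $y$, so $R_X$ depends on the law of the noise only
through its mean and covariance. We may therefore take
$\epsilon_t=\sigma X_{t,p+1}$, where the $X_{t,p+1}$ are further independent
copies of $X_{11}$. From now on $x_t\in\R^{p+1}$ includes this coordinate, which
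belongs to no $S_i$, while $X$ still denotes the first $p$ columns. With
$\theta=(\beta,\sigma)$ and $d_i^0=\theta-(\hat\beta_i,0)$, we have
$y_t=x_t^\top\theta$. Since the weights sum to one,
\begin{equation}\label{eq:risk}
 R_X(\hat\beta_w)=\sum_{i,j}w_{n,i}w_{n,j}
 \big(\E[d_i^{0\top}d_j^0\mid X]-\sigma^2\big).
\end{equation}

Let $P_U$ be the projection onto the coordinates in $U$, and let $P_i=P_{S_i}$.
Put $z_{it}=P_ix_t$ for $t\in T_i$ and $z_{it}=0$ otherwise. Fix $\lambda>0$, and
define the ridge estimator $b_i$ and its error $d_i$ by
\[
 Q_i=\Big(n\lambda I+\sum_tz_{it}z_{it}^\top\Big)^{-1},\qquad
 b_i=Q_i\sum_tz_{it}y_t,\qquad d_i=\theta-b_i.
\]
Then $\|Q_i\|\le1/(n\lambda)$, the matrix $Q_i$ commutes with $P_i$, and
$P_ib_i=b_i$. A superscript $(t)$ marks the same objects with the $t$-th summands
deleted. These are independent of $x_t$. Finally, let $\nu_i$ be the larger root
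of
\begin{equation}\label{eq:nu}
 (\nu-\eta_i)(\nu-\gamma_i)=\lambda\nu .
\end{equation}
It satisfies $\nu_i>\mu_i$, and $\nu_i\to\mu_i$ as $\lambda\to0$.

\paragraph{Step 1: deleting one sample.}
Put $e_{it}=x_t^\top d_i^{(t)}$ and $g_{it}=Q_iz_{it}$. The definitions give
$Q_i^{-1}(b_i-b_i^{(t)})=z_{it}(y_t-z_{it}^\top b_i^{(t)})=z_{it}e_{it}$.
Together with the Sherman--Morrison formula, this yields
\begin{equation}\label{eq:loo}
 d_i=d_i^{(t)}-e_{it}\,g_{it},\qquad
 g_{it}=\frac{Q_i^{(t)}z_{it}}{1+z_{it}^\top Q_i^{(t)}z_{it}}.
\end{equation}
In particular, the leverage $\ell_{it}=z_{it}^\top g_{it}=x_t^\top g_{it}$ lies
in $[0,1]$, and $\|g_{it}\|^2\le\|Q_i\|\ell_{it}\le1/(n\lambda)$.

The vector $b_i$ minimizes $\sum_t(y_t-z_{it}^\top b)^2+n\lambda\|b\|^2$.
Comparison with $b=0$ gives $\|b_i\|^2\le\sum_ty_t^2/(n\lambda)$, and the same
bound holds for $b_i^{(t)}$. By Lemma~\ref{lem:forms}(ii) and Minkowski's
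inequality,
\begin{equation}\label{eq:bounds}
 d_i,\ d_i^{(t)},\ e_{it}=O_{2q}(1),\qquad d_i-d_i^{(t)}=O_{2q}(n^{-1/2}).
\end{equation}

\paragraph{Step 2: the scalar equation.}
Fix $i$ and $j$, possibly equal. The normal equations of model $i$ read
\begin{equation}\label{eq:normal}
 \lambda b_i=\frac1n\sum_{t\in T_i}(x_t^\top d_i)\,P_ix_t
 =\frac1n\sum_{t\in T_i}(1-\ell_{it})\,e_{it}\,P_ix_t,
\end{equation}
where the second equality uses (\ref{eq:loo}). Take the inner product with $d_j$,
and write $d_j=d_j^{(t)}-e_{jt}g_{jt}$ in the $t$-th term:
\begin{equation}\label{eq:key}
 \lambda\,b_i^\top d_j=\frac1n\sum_{t\in T_i}(1-\ell_{it})
 \Big[e_{it}\,x_t^\top P_id_j^{(t)}-(x_t^\top P_ig_{jt})\,e_{it}e_{jt}\Big].
\end{equation}

We compute the expectation of this identity. Apply Lemma~\ref{lem:lev} to model
$i$ with $U=S_i$, and to model $j$ with $U=S_i\cap S_j$. Since
$1-\gamma_i/\nu_i=\lambda/(\nu_i-\eta_i)$ by (\ref{eq:nu}), we get for $t\in T_i$
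\[
 1-\ell_{it}=\frac{\lambda}{\nu_i-\eta_i}+o_2(1),\qquad
 x_t^\top P_ig_{jt}=\frac{\gamma_{ij}}{\nu_j}\one_{\{t\in T_j\}}+o_2(1).
\]
The product of these two factors also converges in $L^2$, because the first is
bounded. The remaining factors $e_{it}\,x_t^\top P_id_j^{(t)}$ and $e_{it}e_{jt}$
are $O_2(1)$ by (\ref{eq:bounds}) and Lemma~\ref{lem:forms}(ii). By
Lemma~\ref{lem:forms}(i) and (\ref{eq:bounds}), their means are
\[
 \E[d_i^{(t)\top}P_id_j^{(t)}]=\E[d_i^\top P_id_j]+o(1),\qquad
 \E[d_i^{(t)\top}d_j^{(t)}]=\E[d_i^\top d_j]+o(1).
\]
By the Cauchy--Schwarz inequality, the $o_2(1)$ terms contribute $o(1)$ to the
expectation of (\ref{eq:key}). Multiplying by $(\nu_i-\eta_i)/\lambda$, we obtain
\[
 (\nu_i-\eta_i)\,\E[b_i^\top d_j]=\eta_i\,\E[d_i^\top P_id_j]
 -\frac{\eta_{ij}\gamma_{ij}}{\nu_j}\,\E[d_i^\top d_j]+o(1).
\]
Substitute $P_id_i=P_i\theta-b_i$, then $b_i=\theta-d_i$, and divide by $\nu_i$.
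The result is
\begin{equation}\label{eq:scalar}
 \Big(1-\frac{\eta_{ij}\gamma_{ij}}{\nu_i\nu_j}\Big)\E[d_i^\top d_j]
 =u_i^\top\E d_j+o(1),\qquad\text{where }
 u_i=\theta-\frac{\eta_i}{\nu_i}P_i\theta .
\end{equation}

To find $\E d_j$, multiply (\ref{eq:normal}) for model $j$ by a nonrandom vector
$v$ of bounded norm. The computation is the same, except that the second term in
the bracket of (\ref{eq:key}) is absent. It gives
$(\nu_j-\eta_j)\E[b_j^\top v]=\eta_j\E[d_j^\top P_jv]+o(1)$, that is,
$v^\top\E d_j=v^\top u_j+o(1)$. Taking $v=u_i$ in (\ref{eq:scalar}), we conclude
that
\begin{equation}\label{eq:mean}
 \E[d_i^\top d_j]=G_{ij}^\lambda+o(1),\qquad\text{where }
 G_{ij}^\lambda=\frac{u_i^\top u_j}{1-\eta_{ij}\gamma_{ij}/(\nu_i\nu_j)}.
\end{equation}

\paragraph{Step 3: concentration.}
By (\ref{eq:loo}),
\[
 d_i^\top d_j-d_i^{(t)\top}d_j^{(t)}
 =e_{it}e_{jt}\,g_{it}^\top g_{jt}-e_{it}\,g_{it}^\top d_j^{(t)}
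 -e_{jt}\,g_{jt}^\top d_i^{(t)}.
\]
Here $|g_{it}^\top g_{jt}|\le1/(n\lambda)$. Also
$|g_{it}^\top d_j^{(t)}|\le|x_t^\top P_iQ_i^{(t)}d_j^{(t)}|=O_{2q}(1/n)$ by
Lemma~\ref{lem:forms}(ii), and likewise with $i$ and $j$ exchanged. So the
difference is $O_q(1/n)$, and Lemma~\ref{lem:conc} gives
$d_i^\top d_j-\E[d_i^\top d_j]=O_q(n^{-1/2})$. Conditional expectation given $X$
preserves this bound. Since $q>2$, Markov's inequality and the Borel--Cantelli
lemma yield
\begin{equation}\label{eq:as}
 \E[d_i^\top d_j\mid X]-G_{ij}^\lambda\to0\quad\text{almost surely.}
\end{equation}

\paragraph{Step 4: removing the penalty.}
Let $\Omega_n$ be the event that, for every $i$, each of the $\min(|S_i|,|T_i|)$
singular values $s$ of $A_i$ satisfies $s^2\ge cn$. By Lemma~\ref{lem:smin}, for
a suitable $c>0$, almost surely $\Omega_n$ holds for all large $n$. Along a
singular direction of $A_i$, the min-norm estimator multiplies the data by $1/s$
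and the ridge estimator by $s/(s^2+n\lambda)$. The ratio is $1+n\lambda/s^2$, so
on $\Omega_n$
\[
 \|d_i^0-d_i\|\le\frac\lambda c\|b_i\|\le\frac\lambda c\big(\|\theta\|+\|d_i\|\big).
\]
Moreover, $G_{ii}^\lambda\le\|\theta\|^2/(1-\rho_{ii})$ for every $\lambda$. Hence
(\ref{eq:as}) and the conditional Cauchy--Schwarz inequality show that, almost
surely, for all $\lambda\in\{1,\frac12,\frac13,\dots\}$,
\[
 \limsup_{n\to\infty}\big|\E[d_i^{0\top}d_j^0\mid X]-G_{ij}^\lambda\big|\le C\lambda,
\]
with $C$ independent of $\lambda$. As $\lambda\to0$ we have $\nu_i\to\mu_i$, so
$G_{ij}^\lambda$ tends, uniformly in $n$, to
\[
 \frac{(\theta-a_iP_i\theta)^\top(\theta-a_jP_j\theta)}{1-\rho_{ij}}
 =\frac{B_{ij}+\sigma^2}{1-\rho_{ij}}=h_{\mis,ij}+\sigma^2 .
\]
By (\ref{eq:risk}), this proves the convergence in Theorem~\ref{thm:2}. In the
setting of Theorem~\ref{thm:1}, all $\kappa_i$ and $\kappa_{ij}$ equal $1$. Then
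$B_{ij}=r^2(1-a_i)(1-a_j)$, and (\ref{eq:Hmis}) becomes (\ref{eq:H}).

\paragraph{Definiteness.}
The matrix $(B_{ij})$ is the Gram matrix of the vectors $\beta-a_iP_i\beta$. The
matrix $(\rho_{ij})$ is the limit of the Gram matrices of the vectors
$\one_{T_i\times S_i}/(n\mu_i)$, so $\rho_{ij}=v_i^\top v_j$ for some nonzero
$v_i\in\R^m$. Expanding $1/(1-\rho_{ij})$ in a geometric series and using the
Schur product theorem, we get for $f\in\R^m$
\[
 f^\top H_\mis f\ge\sigma^2\sum_{k\ge1}\Big\|\sum_if_i\,v_i^{\otimes k}\Big\|^2\ge0.
\]
If there are no duplicates, the $v_i$ are distinct, so the numbers $\xi^\top v_i$
are distinct and nonzero for some $\xi$. Then $f^\top H_\mis f=0$ implies
$\sum_if_i(\xi^\top v_i)^k=0$ for $k=1,\dots,m$, and $f=0$ by the Vandermonde
determinant. Conversely, duplicates $i,j$ have $h_{ii}=h_{ij}=h_{jj}$, so $H$ is
not definite. \qed

\subsection{Proof of Proposition \ref{prop:mean} and Corollary \ref{cor:ens}}
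\label{app:mean}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
We keep the choice of noise made above. By Theorem~\ref{thm:2}, Jensen's
inequality and uniform integrability, it suffices to show
$\hat\beta_i\one_{\Omega_n}=O_4(1)$ for (a), and $\hat\beta_i=O_4(1)$ for all
large $n$ for (b).

(a) On the event $\Omega_n$ of Step 4, $\|\hat\beta_i\|^2\le\|y\|^2/(cn)=O_2(1)$.

(b) Write $y_{T_i}=A_i\beta_{S_i}+\zeta$, so that
$\|\hat\beta_i\|\le r+\|A_i^+\zeta\|$. The vector $\zeta$ is independent of $A_i$
and has independent centered entries with bounded fourth moments. Hence
$\E\|A_i^+\zeta\|^4\le C\,\E\|A_i^+\|_F^4$. To bound the right side, we may
transpose $A_i$ so that it has more rows than columns. It has full rank almost
surely, and the Schur complement formula gives $\|A_i^+\|_F^2=\sum_lW_l^{-2}$,
where $W_l$ is the distance from column $l$ to the span of the other columns.
This span has codimension $k=\big||T_i|-|S_i|\big|+1$, which is of order $n$.

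By Theorem 1.1 of \citet{rudelson}, if $\xi$ has independent coordinates with
densities at most $K$, its orthogonal projection onto a fixed $k$-dimensional
subspace has density at most $(CK)^k$, with $C$ absolute. Conditioning on the
other columns and integrating over a ball, we get
$\Pr(W_l\le h\sqrt k)\le(C'h)^k$ for all $h>0$. Thus, for $k\ge5$,
\[
 \E[k^2W_l^{-4}]\le\int_0^\infty4h^{-5}\min\{1,(C'h)^5\}\,dh<\infty .
\]
So $W_l^{-2}=O_2(1/n)$, and summing over $l$ gives $\|A_i^+\|_F^2=O_2(1)$.

(c) Let $X_{11}=\pm c_0e^{-1/V}$, where $V$ is uniform on $(0,1)$, the sign is
symmetric and independent of $V$, and $c_0$ makes the variance one. Let
$L=|S_1||T_1|$ and $u\in(0,1)$. With probability at least $u^L$ we have
$\|A_1\|_F^2\le Lc_0^2e^{-2/u}$. Since $A_1\neq0$, we also have
$R_X\ge\sigma^2\|A_1^+\|_F^2\ge\sigma^2/\|A_1\|_F^2$. Therefore
$\E R_X\ge\sigma^2u^Le^{2/u}/(Lc_0^2)$, which is unbounded as $u\to0$.
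\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ens}]
For $i\ne j$ the overlaps are hypergeometric. By Hoeffding's inequality and the
Borel--Cantelli lemma, item 3 of Assumption~\ref{as:1} holds almost surely, with
$\gamma_i=\gamma\alpha$, $\eta_i=\eta$, $\gamma_{ij}=\gamma\alpha^2$ and
$\eta_{ij}=\eta^2$. Apply Proposition~\ref{prop:mean} conditionally on the
subsets. The moment bounds in its proof are uniform over subsets of the given
sizes, so we may average over the subsets by bounded convergence. Finally,
$H_\mis$ is affine in the $\kappa$'s, with $\E\kappa_i=\E\kappa_{ii}\to\alpha$
and $\E\kappa_{ij}\to\alpha^2$ for $i\ne j$. Substitution in (\ref{eq:Hmis})
gives $D$ on the diagonal and $N$ off it.
\end{proof}

\subsection{Some standard results}\label{app:known}

\begin{lemma}\label{lem:conc}
Let $s\ge2$, and let $F,F_1,\dots,F_k\in L^s$ be functions of independent random
elements $\xi_1,\dots,\xi_k$, where $F_t$ does not depend on $\xi_t$. Then
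$\|F-\E F\|_{L^s}^2\le C_s\sum_t\|F-F_t\|_{L^s}^2$.
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given $\xi_1,\dots,\xi_t$. The martingale
differences $\Delta_t=(\E_t-\E_{t-1})F=(\E_t-\E_{t-1})(F-F_t)$ satisfy
$\|\Delta_t\|_{L^s}\le2\|F-F_t\|_{L^s}$. Now apply the inequality
$\|\sum_t\Delta_t\|_{L^s}^2\le C_s\|\sum_t\Delta_t^2\|_{L^{s/2}}$ of
\citet{burkholder}, followed by Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:forms}
Let $x$ have i.i.d.\ entries distributed as $X_{11}$. Let the vectors $v,v'$ and
the matrix $M$ be square integrable and jointly independent of $x$. Then
\begin{enumerate}
\item[(i)] $\E[(x^\top v)(x^\top v')]=\E[v^\top v']$;
\item[(ii)] $\|x^\top v\|_{L^{2q}}\le C\|v\|_{L^{2q}}$;
\item[(iii)] $\E(x^\top Mx-\Tr M)^2\le C\,\E\|M\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $v,v',M$. Part (i) follows from $\E xx^\top=I$, and (ii) is
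Lemma~\ref{lem:conc} for $F=x^\top v$. The left side of (iii) equals
$(\E X_{11}^4-1)\sum_kM_{kk}^2+\sum_{k<l}(M_{kl}+M_{lk})^2$.
\end{proof}

\begin{lemma}[\citealp{tikhomirov}, Theorem 1]\label{lem:smin}
For $\delta>1$ and $\pi_0<1$ there are $c_1,c_2,k_0>0$ with the following
property. Let $A$ be a $k\times l$ matrix with $k\ge\max(k_0,\delta l)$, whose
entries are i.i.d.\ and satisfy $\sup_z\Pr(|A_{11}-z|\le1/2)\le\pi_0$. Then the
smallest singular value of $A$ exceeds $c_1\sqrt k$ with probability at least
$1-e^{-c_2k}$.
\end{lemma}

Since $\gamma_i\ne\eta_i$, either $A_i$ or $A_i^\top$ has the required shape for
large $n$. To check the condition on the entries, let $Y$ be the difference of
two independent entries, so that $\E Y^2=2$ and $\E Y^4\le K$ uniformly in $n$.
The Paley--Zygmund inequality gives $\Pr(|Y|>1)\ge1/K$, and hence
$\Pr(|X_{11}-z|\le1/2)^2\le1-1/K$ for every $z$. Thus, for small enough $c$, the
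event $\Omega_n$ of Step 4 fails with exponentially small probability.

\subsection{Auxiliary lemma}\label{app:aux}

The last lemma concerns a single model, so we drop the model index from the
notation of Appendix~\ref{app:main}. In particular, $\gamma$ stands here for the
limit of $|S|/n$.

\begin{lemma}\label{lem:lev}
Let $U\subseteq S$ be nonrandom. For $t\in T$, we have
$x_t^\top P_Ug_t=|U|/(n\nu)+o_2(1)$.
\end{lemma}

\begin{proof}
Put $\tau_U=\E\Tr(P_UQ)$, which lies in $[0,p/(n\lambda)]$. For every $t$, the
matrix $Q^{(t)}-Q$ is positive semidefinite, with rank at most one and norm at
most $1/(n\lambda)$. Hence $|\Tr(P_UQ)-\Tr(P_UQ^{(t)})|\le1/(n\lambda)$, and
Lemma~\ref{lem:conc} shows that both traces equal $\tau_U+o_2(1)$. Since
$\|P_UQ^{(t)}\|_F^2\le p/(n\lambda)^2$, Lemma~\ref{lem:forms}(iii) then gives
$x_t^\top P_UQ^{(t)}x_t=\tau_U+o_2(1)$. The same holds with $S$ in place of $U$.
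The denominator in (\ref{eq:loo}) is at least one, so for $t\in T$
\begin{equation}\label{eq:ratio}
 x_t^\top P_Ug_t=\frac{x_t^\top P_UQ^{(t)}x_t}{1+x_t^\top P_SQ^{(t)}x_t}
 =\frac{\tau_U}{1+\tau_S}+o_2(1).
\end{equation}
Next, take expectations in the identity
\[
 |U|=\Tr(P_UQQ^{-1})=n\lambda\Tr(P_UQ)+\sum_{t\in T}x_t^\top P_Ug_t .
\]
With $\tilde\nu=\eta+\lambda(1+\tau_S)$, this gives
\begin{equation}\label{eq:tau}
 \frac{\tau_U}{1+\tau_S}=\frac{|U|}{n\tilde\nu}+o(1).
\end{equation}
For $U=S$ the left side is $1-\lambda/(\tilde\nu-\eta)$, so
$\gamma/\tilde\nu+\lambda/(\tilde\nu-\eta)\to1$. The function
$s\mapsto\gamma/s+\lambda/(s-\eta)$ is strictly decreasing on $(\eta,\infty)$,
and it equals $1$ at $s=\nu$ by (\ref{eq:nu}). Therefore $\tilde\nu\to\nu$, and
the claim follows from (\ref{eq:ratio}) and (\ref{eq:tau}).
\end{proof}

\end{document}
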